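\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}

\title{Sample Complexity of Learning to Control\\ High-Dimensional Nearly Deterministic Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for reinforcement learning with unknown Lipschitz dynamics need a number of rollouts exponential in the state dimension $d$. We show that near determinism removes this curse of dimensionality, and we find how small the noise must be. Consider arbitrary unknown Lipschitz dynamics and rewards, a fixed horizon and action set, and additive Gaussian noise with standard deviation at most $\sigma$ in each direction. A globally $\epsilon$-optimal policy can be learned from polynomially many rollouts in $d$ if and only if $\sigma/\epsilon$ is bounded. For smooth dynamics with small noise, the minimax number of rollouts is $(2+d\epsilon^2/\sigma^2)^{\Theta(\sigma^2/\epsilon^2)}$. The upper bounds come from a new approximation theorem: a Lipschitz function of the state of a nonlinear system is close to a polynomial in the trajectory, of degree independent of $d$. Using the trajectory is essential. Although the state is fully observed, learning a Markov policy can take $e^{\Omega(d/\log d)}$ rollouts when a policy with memory can be learned from $d^{O(1)}$.
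\end{abstract}

\section{Introduction}

A robot that learns from experience has to do so in a continuous state space of high dimension $d$, usually without a reliable parametric model. When the dynamics are only known to be Lipschitz, the available algorithms cover the state space with small balls, and their sample complexity is exponential in $d$~\citep{kakade2003,sinclair2019}.

\citet{bastani2020} proposed that the relevant structure in robotics is \emph{near determinism}, meaning that each transition is a deterministic map followed by a perturbation of small scale $\sigma$. He showed that small noise makes it cheap to estimate one policy gradient. He also suggested a broader thesis, that the noise level decides whether sample-efficient reinforcement learning is possible at all, and he left the sample complexity of optimization and exploration open.

We prove a two-sided form of this thesis for the problem of learning a globally near-optimal policy. The main work is in the positive direction. Noise of scale $\sigma$ in each coordinate has length about $\sigma\sqrt d$. So even when $\sigma$ is comparable to the target accuracy $\epsilon$, the states reached by a single action sequence fill exponentially many balls of radius $\epsilon$. A learner with polynomially many rollouts will almost never be near a state that it has seen before.

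\textbf{Main results.}
Fix the horizon, the Lipschitz constants and a finite action set, and let $\rho=\max\{1,\sigma/\epsilon\}$. The dynamics, rewards and noise covariances are all unknown. We prove the following bounds on the minimax number $n$ of rollouts; precise statements are in Section~\ref{sec:main}.
\begin{itemize}
\item For arbitrary Lipschitz systems with Gaussian noise, $n\le d^{\operatorname{poly}(\rho)}$. The running time is polynomial in this bound.
\item For $\rho$ between a constant and $\sqrt d$, $n\ge(2+d/\rho^2)^{\Omega(\rho^2)}$. Hence $n$ is polynomial in $d$ exactly when $\rho$ is bounded.
\item For smooth dynamics with small isotropic noise, this lower bound is tight: $n=(2+d/\rho^2)^{\Theta(\rho^2)}$.
\item If the learner must return a Markov policy, then $n\ge e^{\Omega(d/\log d)}$ already for constant $\rho$. The same holds for all learners if the noise is only assumed to be sub-Gaussian.
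\end{itemize}
For general Lipschitz dynamics, the degree of $\operatorname{poly}(\rho)$ grows with the horizon. In that case we determine the threshold for tractability but not the optimal exponent.

\textbf{Motivation for the ratio $\sigma/\epsilon$.}
In a Lipschitz system, feedback can improve on the best fixed action sequence by an amount of order $\sigma$. When $\epsilon\gg\sigma$, it is therefore enough to compare action sequences. The problem becomes one of feedback control when $\epsilon$ is a small fraction of $\sigma$, and the learner must then respond to a $d$-dimensional disturbance that has passed through unknown nonlinear maps. Our first result says that every fixed fraction is attainable at polynomial cost. Equivalently, for any fixed $\sigma$ and $\epsilon$, the sample complexity is polynomial in $d$.

\textbf{Related work.}
Bounds for reinforcement learning in metric spaces are exponential in the covering dimension~\citep{kakade2003,sinclair2019,yang2019}. Higher smoothness improves the exponent, but it still grows with $d$ for any fixed order of smoothness~\citep{maran2024}. For dynamics with additive noise, there are bounds polynomial in the eluder dimension or information gain of a known model class~\citep{osband2014,kakade2020,ren2022}. These quantities are exponential in $d$ for the class of all Lipschitz maps. Sparse sampling~\citep{kearns2002} has no dependence on $d$, but it needs a simulator that can be restarted from every state the policy meets. We only have rollouts from the initial state.

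Regression on low-degree polynomials is a classical way to learn in high dimensions~\citep{linial1993}. The closest work to ours is that of \citet{bizeul2025}. They show that learning a $1$-Lipschitz function of a standard Gaussian vector to $L^2$ error $\alpha$ takes $d^{\Theta(1/\alpha^2)}$ samples over a range of $\alpha$. This is essentially our problem with one noisy transition, and our lower bound in Theorem~\ref{thm:lower} is a control version of theirs. The Gaussian approximation rate was recently extended to strongly log-concave measures~\citep{gaussianrate}. \citet{koehler2025} treat very general measures, with degrees for Lipschitz functions that depend on the dimension. After a nonlinear transition, the law of a trajectory is in general neither log-concave nor a product, so these results give no dimension-free bound for it. Our main technical contribution, Theorem~\ref{thm:approx}, supplies one.

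Our algorithm is standard. It is fitted $Q$-iteration on histories, as analyzed by \citet{murphy2005}; see also \citet{munos2008}. Such analyses take the approximation error of the features as an input, and the new step is to bound that error. Finally, memory is known to help in fully observed systems when the objective is not a sum of rewards~\citep{mutti2022}. Our separation is statistical and concerns the usual objective, for which an optimal Markov policy exists.

\section{Preliminaries}
\label{sec:prelim}

States lie in $\R^d$ with $d\ge2$, actions lie in a finite set $A$ with $|A|\ge2$, and the horizon is $T\ge2$. Starting from $s_0=0$, the system evolves as
\begin{align*}
s_{t+1}=f_t(s_t,a_t)+\zeta_t,\qquad\zeta_t\sim\N(0,\Sigma_t).
\end{align*}
At step $t$ the learner sees $s_t$, chooses $a_t$, and sees $r_t=R_t(s_t,a_t)+\omega_t$. Here $\omega_t$ is centered Gaussian noise, possibly zero. All noise variables are independent.

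A \emph{policy} chooses $a_t$ from the earlier actions and the history $h_t=(s_1,\dots,s_t)$, possibly at random. It is \emph{Markov} if it uses only $t$ and $s_t$. Its value is $J(\pi)=\E^\pi\sum_{t=0}^{T-1}R_t(s_t,a_t)$. The optimal value is $J^*=V_0^*(s_0)$, where $V_T^*=0$ and
\begin{align*}
Q_t^*(s,a)=R_t(s,a)+\E\,V_{t+1}^*(f_t(s,a)+\zeta_t),\qquad V_t^*(s)=\max_{a\in A}Q_t^*(s,a).
\end{align*}
We write $|x|$ for the Euclidean norm and $\|Y\|=(\E|Y|^2)^{1/2}$ for the norm of a random variable or vector. For matrices and linear operators, $\|\cdot\|$ is the operator norm.

\begin{remark}
\rm
A Gaussian initial state can be modeled by adding one step. Continuous actions can be handled when $A$ is a compact set of fixed dimension and $f_t,R_t$ are also Lipschitz in the action. Then $Q_t^*$ is Lipschitz in the action, so restricting to a net of mesh proportional to $\epsilon$ loses at most $\epsilon/2$. The constants below then depend on the size of the net, and the sample complexity remains polynomial in $d$ for every fixed $\sigma$ and $\epsilon$.
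\end{remark}

\section{Learning Algorithm}
\label{sec:alg}

The algorithm has three parameters: a degree $K$, a batch size $N$ and a clipping radius $B$. It never estimates the dynamics.

\textbf{Fitting the $Q$ functions.}
For $t=T-1,\dots,0$ and each action sequence $\mathbf a=(a_0,\dots,a_t)$, do the following.
\begin{enumerate}
\item Collect $N+1$ fresh rollouts that begin with $\mathbf a$. From rollout $i\in\{0,\dots,N\}$, record $h_t^{(i)}$ and
\begin{align*}
Y^{(i)}=r_t^{(i)}+\max_{a\in A}\hat Q_{(\mathbf a,a)}(h_{t+1}^{(i)}),
\end{align*}
omitting the maximum when $t=T-1$.
\item Let $\clip$ be the projection onto the interval $[Y^{(0)}-B,Y^{(0)}+B]$.
\item Find a polynomial $\hat P$ of degree at most $K$ that minimizes $\sum_{i=1}^N(\hat P(h_t^{(i)})-\clip Y^{(i)})^2$. Set $\hat Q_{\mathbf a}=\clip\circ\hat P$.
\end{enumerate}

\textbf{The learned policy.}
At step $t$, the policy $\hat\pi$ takes an action $a$ that maximizes $\hat Q_{(a_0,\dots,a_{t-1},a)}(h_t)$. The algorithm uses at most $2|A|^T(N+1)$ rollouts. Each regression is a linear least squares problem with at most $D=\binom{Td+K}{K}$ features.

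\section{Main Results}
\label{sec:main}

\textbf{Sample complexity.}
A learner may act arbitrarily and adaptively during its rollouts. It knows the class of systems, but nothing else about the system it faces.
\begin{definition}
\rm
The \emph{sample complexity} of a class is the smallest $n$ for which some learner, using at most $n$ rollouts, returns a policy $\hat\pi$ with $J^*-\E J(\hat\pi)\le\epsilon$ on every system in the class.
\end{definition}

\textbf{Assumptions.}
Let $L\ge1$ and $\sigma>0$. We study two classes.
\begin{assumption}
\label{as:lip}
Each $f_t(\cdot,a)$ is $L$-Lipschitz, each $R_t(\cdot,a)$ is $1$-Lipschitz, $\Sigma_t\preceq\sigma^2I$, and $\E\omega_t^2\le\sigma^2$.
\end{assumption}
The dynamics may be unstable, the rewards unbounded, and the covariances singular. We denote the sample complexity of this class by $n_{\rm Lip}$.
\begin{assumption}
\label{as:smooth}
Assumption~\ref{as:lip} holds, $\Sigma_t=\sigma^2I$, and each Jacobian $\nabla_sf_t(\cdot,a)$ is $L_{\nabla f}$-Lipschitz in operator norm.
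\end{assumption}
The rewards are still only Lipschitz. We denote the sample complexity of this class by $n_{\rm sm}$, so $n_{\rm sm}\le n_{\rm Lip}$. Throughout, $\rho=\max\{1,\sigma/\epsilon\}$. The positive constants $c$ and $C$ depend only on $T$, $L$ and $|A|$, and may change from line to line.

\textbf{Main theorems.}
Our first theorem covers all Lipschitz systems.
\begin{theorem}
\label{thm:upper}
Let $\alpha_T=2\cdot8^{T-2}$. Then
\begin{align*}
n_{\rm Lip}\le d^{\,C\rho^{\alpha_T}}.
\end{align*}
The algorithm of Section~\ref{sec:alg} attains this bound, with a number of arithmetic operations polynomial in it.
\end{theorem}
The exponent has to grow with $\rho$, even for known linear dynamics.
\begin{theorem}
\label{thm:lower}
Let $\bar\sigma^2=\sigma^2\sum_{i=0}^{T-2}L^{2i}$. For every $L_{\nabla f}\ge0$ and every integer $k$ with $1\le k\le\min\{d/3,\bar\sigma^2/(64\epsilon^2)\}$,
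\begin{align*}
n_{\rm sm}\ge\frac{\lfloor d/k\rfloor^k}{100\log(1+\bar\sigma^2/\sigma^2)}.
\end{align*}
\end{theorem}
\begin{remark}
\rm
Let $\sigma$ and $\epsilon$ vary with $d$. Together, the two theorems show that $n_{\rm Lip}$ is polynomial in $d$ if and only if $\sigma/\epsilon=O(1)$. Likewise, it is quasi-polynomial if and only if $\sigma/\epsilon\le(\log d)^{O(1)}$.
\end{remark}
For smooth dynamics with small noise, we determine the exponent up to a constant factor.
\begin{theorem}
\label{thm:smooth}
There are constants $c,C$ such that, if $L_{\nabla f}\,\sigma\sqrt d\le c\rho^{-5}$ and $C\le\rho\le\sqrt d$, then
\begin{align*}
\left(2+\frac d{\rho^2}\right)^{c\rho^2}\le n_{\rm sm}\le\left(2+\frac d{\rho^2}\right)^{C\rho^2}.
\end{align*}
\end{theorem}
The first condition always holds in the small-noise limit, where $\sigma\to0$ with $d$, $\rho$ and $L_{\nabla f}$ fixed. Next, Theorem~\ref{thm:upper} fails without memory, and it fails for general sub-Gaussian noise.
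\begin{theorem}
\label{thm:memory}
Let $\epsilon\le\sigma/500$, and let $d$ exceed an absolute constant. In each of the following cases, $e^{\Omega(d/\log d)}$ rollouts are necessary.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:lip} holds, $T\ge3$, and the learner must return a Markov policy.
\item[(b)] The learner may return any policy, and Assumption~\ref{as:lip} holds except that $\zeta_0$ is an unknown centered $\sigma$-Lipschitz function of a standard Gaussian vector. (Such noise is $\sigma$-sub-Gaussian.)
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:bounded}
\rm
Our upper bound also covers discontinuous rewards, such as indicators of success. Suppose that $\Sigma_t=\sigma^2I$, the dynamics are $L$-Lipschitz, and the reward at step $t$ is any measurable function $R_t(s_{t+1},a_t)\in[0,1]$ of the \emph{next} state, observed exactly. Then for $\epsilon\le1$ and every $\sigma>0$, $d^{\,C\epsilon^{-\alpha_T}}$ rollouts suffice. The proof is at the end of Appendix~\ref{app:upper}.
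\end{remark}

\textbf{Proof strategy.}
Since $Q_t^*$ is Lipschitz, both upper bounds reduce to the following statement, in which $d$ does not appear.
\begin{theorem}
\label{thm:approx}
Let $s_0$ be fixed, and let $s_{t+1}=f_t(s_t)+\zeta_t$ for $0\le t<m$. Suppose that each $f_t$ is $\ell$-Lipschitz, and that the $\zeta_t\sim\N(0,\Sigma_t)$ are independent with $\Sigma_t\preceq\sigma^2I$. Let $\Gamma\ge\sum_{i=0}^{m-1}\ell^i$, and let $\kappa\ge24\Gamma m^3$ be an integer.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $g:\R^d\to\R$, there is a polynomial $P$ of degree at most $\kappa^{8^{m-1}}$ with
\begin{align*}
\|g(s_m)-P(s_1,\dots,s_m)\|\le\frac{3\Gamma\sigma}{\sqrt\kappa}.
\end{align*}
\item[(b)] Degree $\kappa$ suffices if $\Sigma_t=\sigma^2I$ and each $f_t$ is a linear map plus an $\eta$-Lipschitz map, where $\eta\le1/(24\Gamma m^3\kappa^2)$.
\end{enumerate}
\end{theorem}
It is classical that $g(s_m)$ is close to a low-degree polynomial in the \emph{noise}. The difficulty is that the noise is not observed. One could substitute $s_{t+1}-\hat f_t(s_t)$ for $\zeta_t$, where $\hat f_t$ is a polynomial approximation of $f_t$. But at any fixed degree, $|f_t-\hat f_t|$ can be of order $\sigma\sqrt d$, and the resulting error can diverge with $d$.

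Instead, given a polynomial $l$ in the noise, we take the unique polynomial in the states whose low-degree Hermite expansion is exactly $l$. It exists because the map from noise to states is triangular in time. We bound the rest of its expansion by differentiating and inducting on the degree. This uses only operator norms of Jacobians, which is why no factor of $d$ arises. The induction closes if degree at early times is made much cheaper than degree at late times. Lemma~\ref{lem:key} carries out this argument.

\section{Discussion}

\textbf{Dependence on $\sigma$ and $\epsilon$.}
In Theorem~\ref{thm:smooth}, $\log n_{\rm sm}$ is $\sigma^2/\epsilon^2$ up to constants and a logarithm. This ratio therefore plays the role that $d$ plays in covering arguments. The full exponential cost appears when $\sigma/\epsilon$ reaches order $\sqrt d$.

\textbf{Full determinism ($\sigma=0$).}
Without noise, it suffices to try each of the $|A|^T$ action sequences once. The usual tree example with one rewarding leaf shows that this order is necessary. Our algorithm explores in the same exhaustive way, and the power of $d$ is the additional cost of learning feedback.

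\textbf{Dependence on $T$.}
Our results are meant for a fixed horizon. Some severe dependence on $T$ is unavoidable. Since $\bar\sigma\ge L^{T-2}\sigma$, Theorem~\ref{thm:lower} shows that for $L>1$ the \emph{exponent} of $d$ grows exponentially in $T$. The exponent in Theorem~\ref{thm:upper} is doubly exponential in $T$, and we do not expect it to be optimal.

\textbf{Dependence on memory.}
An optimal policy never needs the history, but a learner may. In the proof of Theorem~\ref{thm:memory}, the dynamics move a relevant coordinate into an unknown direction that varies with the state. The current state still determines the best action, but the rule for reading it off cannot be learned. The previous state shows the same information in a fixed coordinate. This lower bound applies to every method that returns a state-feedback policy, including the usual forms of policy gradient and fitted $Q$-iteration, whatever function approximator they use. The example has a transition without noise, and we make no such claim when every $\Sigma_t$ equals $\sigma^2I$.

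\section{Conclusion}

For Lipschitz systems with Gaussian noise and a fixed horizon, the ratio of noise to accuracy decides whether a near-optimal policy can be learned at a cost polynomial in the dimension. Two questions remain open. The first is whether the exponent $O(\sigma^2/\epsilon^2)$ holds for all Lipschitz dynamics. The second is whether contractive dynamics allow an exponent independent of the horizon.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Preliminaries.}
Let $\Gamma=\sum_{i=0}^{T-1}(L+1)^i$. By backward induction, $Q_t^*(\cdot,a)$ and $V_t^*$ are $\Gamma$-Lipschitz. By forward induction, two trajectories with the same actions and with noises $\zeta,\zeta'$ satisfy
\begin{align}
\label{eq:traj}
|s_t-s_t'|\le\Gamma\max_{i<t}|\zeta_i-\zeta_i'|.
\end{align}
We use Gaussian concentration: a centered $\ell$-Lipschitz function of a standard Gaussian vector is $\ell$-sub-Gaussian. We also use the following case of Theorem 11.3 of \citet{gyorfi2002}.

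\begin{lemma}
\label{lem:ls}
Let $(H,Y)$ be a random pair with $|Y|\le B$, let $\mu(H)=\E[Y\mid H]$, and let $\mathcal V$ be a linear space of functions of dimension at most $D$. Let $\hat\mu$ be the least squares fit in $\mathcal V$ to $N$ independent copies of $(H,Y)$, truncated to $[-B,B]$. Then, for an absolute constant $c_0$,
\begin{align*}
\E(\hat\mu(H)-\mu(H))^2\le c_0B^2\,\frac{D(1+\log N)}N+8\inf_{P\in\mathcal V}\E(P(H)-\mu(H))^2.
\end{align*}
\end{lemma}

The next lemma reduces learning to approximation. The exceptional set in it is needed only in Appendix~\ref{app:smooth}.

\begin{lemma}
\label{lem:reduction}
Suppose that for each $t$ and $\mathbf a\in A^{t+1}$, there are a polynomial $P$ of degree at most $K$ and a set $E$ of histories such that, under the actions $\mathbf a$,
\begin{align*}
\Pr[h_t\notin E]\le N^{-2},\qquad\|(Q_t^*(s_t,a_t)-P(h_t))\mathbf 1_E(h_t)\|\le\delta.
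\end{align*}
Then $J^*-\E J(\hat\pi)\le C\Delta$, where $\Delta=\delta+\sigma^2/B+B\sqrt{D(1+\log N)/N}$.
\end{lemma}

\begin{proof}
Let $e_T=0$ and $e_t=\max_{\mathbf a\in A^{t+1}}\|\hat Q_{\mathbf a}(h_t)-Q_t^*(s_t,a_t)\|$. The norm is over the training data and an independent test rollout with actions $\mathbf a$.

\emph{Bounding the error in the targets.}
Fix $t$ and $\mathbf a$. Let $Y$ be the target computed on the test rollout, and let $Y_*=r_t+V_{t+1}^*(s_{t+1})$. Define $Y_*^{(0)}$ in the same way on rollout $0$. Then $\E[Y_*\mid h_t]=Q_t^*(s_t,a_t)$, and
\begin{align*}
\|Y-Y_*\|=\|Y^{(0)}-Y_*^{(0)}\|\le\sqrt{|A|}\,e_{t+1}.
\end{align*}
By \eqref{eq:traj}, $Y_*$ is a $C\sigma$-Lipschitz function of a standard Gaussian vector, so
\begin{align}
\label{eq:fourth}
\E|Y_*-Y_*^{(0)}|^4\le C\sigma^4.
\end{align}
Using $(x-B)_+\le x^2/B$, we have
\begin{align*}
|\clip Y-Y|=(|Y-Y^{(0)}|-B)_+\le|Y-Y_*|+|Y^{(0)}-Y_*^{(0)}|+|Y_*-Y_*^{(0)}|^2/B.
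\end{align*}
Let $\mathcal F$ be generated by rollout $0$ and the data used for steps after $t$, and let $\mu(h_t)=\E[\clip Y\mid h_t,\mathcal F]$. Jensen's inequality gives
\begin{align}
\label{eq:target}
\|\mu(h_t)-Q_t^*(s_t,a_t)\|\le\|\clip Y-Y_*\|\le3\sqrt{|A|}\,e_{t+1}+C\sigma^2/B.
\end{align}

\emph{Bounding the regression error.}
Condition on $\mathcal F$ and on the event that $h_t,h_t^{(1)},\dots,h_t^{(N)}$ all lie in $E$. The samples are then i.i.d.\ with regression function $\mu$, so Lemma~\ref{lem:ls} applies after subtracting $Y^{(0)}$. The complementary event has probability at most $2/N$, and $|\hat Q_{\mathbf a}-\mu|\le2B$ always. Hence
\begin{align*}
\|\hat Q_{\mathbf a}(h_t)-\mu(h_t)\|^2\le c_0B^2\,\frac{D(1+\log N)}N+8\|(P(h_t)-\mu(h_t))\mathbf 1_E(h_t)\|^2+\frac{8B^2}N.
\end{align*}
With \eqref{eq:target}, this gives $e_t\le C(e_{t+1}+\Delta)$. Thus $e_t\le C\Delta$ for all $t$.

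\emph{Bounding the loss of the policy.}
Telescoping the Bellman equation gives
\begin{align*}
J^*-J(\hat\pi)=\sum_{t=0}^{T-1}\E^{\hat\pi}[V_t^*(s_t)-Q_t^*(s_t,a_t)].
\end{align*}
Since $\hat\pi$ is greedy, the quantity in brackets is at most $2\max_a|\hat Q_{(a_0,\dots,a_{t-1},a)}(h_t)-Q_t^*(s_t,a)|$. Now run $\hat\pi$ and all fixed action sequences with the same noise. The trajectory of $\hat\pi$ coincides with the trajectory of the sequence that it selects. So the maximum is at most the sum of the absolute errors over all $\mathbf a\in A^{t+1}$, each evaluated on its own trajectory. Therefore $J^*-\E J(\hat\pi)\le2\sum_t|A|^{t+1}e_t\le C\Delta$.
\end{proof}

\paragraph{Upper bound on the sample complexity.}
For a sufficiently large constant $C_1$, take
\begin{align}
\label{eq:params}
\kappa=\lceil C_1\rho^2\rceil,\qquad B=C_1\sigma\rho,\qquad N=\lceil(C_1^4\rho^4D)^2\rceil,
\end{align}
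and let $K=\kappa^{8^{T-2}}$. For $t=0$, the function to approximate is a constant. For $1\le t\le T-1$, apply Theorem~\ref{thm:approx}(a) with $m=t$ and $g=Q_t^*(\cdot,a_t)/\Gamma$. This verifies the hypothesis of Lemma~\ref{lem:reduction} with $\delta=3\Gamma^2\sigma/\sqrt\kappa$ and with $E$ the set of all histories.

Since $1+\log N\le2\sqrt N$ and $\sigma/\rho\le\epsilon$, we get $\Delta\le C\epsilon/\sqrt{C_1}$. So the expected loss is at most $\epsilon$ once $C_1$ is large. Finally, $D\le(Td+1)^K$, so the logarithm of the number of rollouts is at most $CK\log d\le C\rho^{\alpha_T}\log d$. All computations take a number of operations polynomial in $N$ and $D$. \qed

\paragraph{Proof of Remark~\ref{rem:bounded}.}
Rescale the states so that $\sigma=1$, which does not change $L$. Now $Q_t^*(s,a)=\E\,U(f_t(s,a)+\zeta_t)$, where $U=R_t(\cdot,a)+V_{t+1}^*$ takes values in $[0,T]$. The gradient of $x\mapsto\E\,U(x+\zeta_t)$ is $\E[\zeta_tU(x+\zeta_t)]$, which has norm at most $T$. So $Q_t^*(\cdot,a)$ is $LT$-Lipschitz. Also $Y_*\in[0,T]$, so \eqref{eq:fourth} holds. These are the only properties of the rewards used above. \qed

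\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Preliminaries.}
As in the lower bound of \citet{bizeul2025}, the hard functions are built from random polynomials of degree $k$. Let $m=\lfloor d/k\rfloor\ge3$. Split the first $km$ coordinates of $z\in\R^d$ into blocks $z^1,\dots,z^k\in\R^m$, and define
\begin{align*}
v(z)=\frac{z^1}{|z^1|}\otimes\dots\otimes\frac{z^k}{|z^k|},\qquad p(z)=\langle W,v(z)\rangle,\qquad W\sim\N(0,I_{m^k}).
\end{align*}
Let $\lambda=\sqrt{k/(k+1)}$, and let $U\phi(z)=\E\,\phi(\lambda z+\sqrt{1-\lambda^2}\,\xi)$, where $\xi\sim\N(0,I_d)$. Set $g=k^{-1/2}\,U(\sign p)$. Gaussian integration by parts gives $|\nabla U\phi|\le\lambda(1-\lambda^2)^{-1/2}\sup|\phi|=\sqrt k\sup|\phi|$. So $g$ is $1$-Lipschitz, and $|g|\le1$.

Fix a map $\chi$ from $A$ onto $\{-1,1\}$. Take $f_t(s,a)=Ls$ and $\Sigma_t=\sigma^2I$, so that $z=s_{T-1}/\bar\sigma$ is standard Gaussian. The only nonzero reward is
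\begin{align*}
R_{T-1}(s,a)=\chi(a)\,\bar\sigma\,g(s/\bar\sigma),
\end{align*}
and it is observed with noise of variance $\sigma^2$. Assumption~\ref{as:smooth} holds for every $W$.

\paragraph{Bounding the optimal value.}
Let $z'=\lambda z+\sqrt{1-\lambda^2}\,\xi$. Averaging over $W$,
\begin{align*}
\E J^*=\bar\sigma\,\E|g(z)|\ge\frac{\bar\sigma}{\sqrt k}\,\E[\sign p(z)\sign p(z')]=\frac{2\bar\sigma}{\pi\sqrt k}\,\E\arcsin\langle v(z),v(z')\rangle.
\end{align*}
The Taylor coefficients of $\arcsin$ are nonnegative. Also $\E\langle v(z),v(z')\rangle^j=\E\langle v^{\otimes j},Uv^{\otimes j}\rangle\ge0$ for every $j$, because $U$ is positive semidefinite. So the last expectation is at least $\E\langle v(z),v(z')\rangle$, which is a product of $k$ equal factors.

Each factor is $\sum_jw_j\lambda^j$, where $w_j$ is the squared norm of the degree-$j$ Hermite component of the map $x\mapsto x/|x|$ on $\R^m$. We have $\sum_jw_j=1$. Moreover, $\sum_jjw_j$ is the expected squared Frobenius norm of the Jacobian of this map, which equals $(m-1)\E|x|^{-2}=(m-1)/(m-2)\le2$. By Jensen's inequality, each factor is at least $\lambda^2$. Since $\lambda^{2k}\ge1/e$,
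\begin{align*}
\E J^*\ge\frac{2\bar\sigma}{\pi e\sqrt k}>\frac{0.23\,\bar\sigma}{\sqrt k}.
\end{align*}

\paragraph{Lower bound on the sample complexity.}
Let $\D$ consist of $n$ rollouts and the learner's internal randomness. The states are independent of $W$. Each rollout contains one informative reward, whose mean is bounded by $\bar\sigma$. By the chain rule for mutual information,
\begin{align*}
I(W;\D)\le\frac n2\log(1+\bar\sigma^2/\sigma^2).
\end{align*}
Choose an orthonormal basis in each of the $k$ blocks. The $m^k$ coordinates of $W$ in the product basis are independent, so their mutual informations with $\D$ sum to at most $I(W;\D)$. If the bases are independent and uniformly random, each product basis vector is distributed as $v(z)$. Hence, for a fresh $z$,
\begin{align*}
I(p(z);\D\mid z)\le m^{-k}I(W;\D).
\end{align*}
Given $\D$ and $z$, the last action of $\hat\pi$ is independent of $W$. Using that $U$ contracts $L^1$, and then Pinsker's inequality, we get
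\begin{align*}
\E J(\hat\pi)\le\bar\sigma\,\E\big|\E[g(z)\mid\D,z]\big|\le\frac{\bar\sigma}{\sqrt k}\,\E\big|\E[\sign p(z)\mid\D,z]\big|\le\frac{\bar\sigma}{\sqrt k}\sqrt{2m^{-k}I(W;\D)}.
\end{align*}
If $n$ is below the stated bound, the last square root is at most $0.1$. The average loss then exceeds $0.13\,\bar\sigma/\sqrt k>\epsilon$, so the learner fails for some $W$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

\paragraph{Upper bound on the sample complexity.}
Use the parameters \eqref{eq:params}, now with $K=\kappa$. Since $D\le(e(Td+K)/K)^K$,
\begin{align*}
\log N\le C\rho^2\log(2+d/\rho^2)\le C\rho^2d.
\end{align*}
So the number of rollouts is as claimed, and it remains to verify the hypothesis of Lemma~\ref{lem:reduction}.

Fix $t\ge1$ and $\mathbf a$, and drop the actions from the notation. Let $\bar s_i$ be the trajectory with zero noise, and let
\begin{align*}
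b=\Gamma\sigma\left(\sqrt d+\sqrt{2\log(TN^2)}\right)\le C\rho\sigma\sqrt d.
\end{align*}
Let $E$ be the set of histories with $|s_i-\bar s_i|\le b$ for all $i\le t$. By \eqref{eq:traj} and Gaussian concentration, $\Pr[h_t\notin E]\le N^{-2}$.

Let $M_i=\nabla f_i(\bar s_i)$. On the ball of radius $b$ around $\bar s_i$, the map $s\mapsto f_i(s)-M_is$ is $\eta$-Lipschitz with $\eta=L_{\nabla f}b$. Let $\phi_i$ be this map composed with the projection onto the ball, and let $\tilde f_i(s)=M_is+\phi_i(s)$. If the constant $c$ in the theorem is small enough, then $\eta\le1/(24\Gamma T^3\kappa^2)$. In particular, $\tilde f_i$ is $(L+1)$-Lipschitz.

Apply Theorem~\ref{thm:approx}(b) to the maps $\tilde f_i$, with $g=Q_t^*(\cdot,a_t)/\Gamma$. When $h_t\in E$, the true and modified trajectories driven by the same noise are equal. So the hypothesis of Lemma~\ref{lem:reduction} holds with $\delta=3\Gamma^2\sigma/\sqrt\kappa$, and the loss is at most $\epsilon$ as before.

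\paragraph{Lower bound on the sample complexity.}
Apply Theorem~\ref{thm:lower} with $k=\lfloor\rho^2/64\rfloor$. For $8\le\rho\le\sqrt d$, it gives
\begin{align*}
\log n_{\rm sm}\ge\frac{\rho^2}{128}\log\frac{63d}{\rho^2}-C.
\end{align*}
This is at least $c\rho^2\log(2+d/\rho^2)$ once $\rho$ exceeds a constant. \qed

\section{Proof of Theorem~\ref{thm:memory}}

\paragraph{Preliminaries.}
By rescaling states and rewards, we may take $\sigma=1$. Let $m=\lfloor d/(10\log d)\rfloor$ and $m'=d-m$, and let $\psi$ be the projection of $\R$ onto $[-1,1]$. For $x,\vartheta\in\R^m$, define
\begin{align*}
\phi(\vartheta)=\bigotimes_{i=1}^m(\cos\vartheta_i,\sin\vartheta_i),\qquad\vartheta_i(x)=\frac\pi4(1+\psi(x_i)),\qquad v(x)=G\phi(\vartheta(x)).
\end{align*}
Here $G$ is an $m'\times2^m$ matrix with independent $\N(0,1/m')$ entries. For each $x$, we have $v(x)\sim\N(0,I/m')$.

If $x_i\ge1$ and $x_i'\le-1$ for some $i$, or the reverse, then $\phi(\vartheta(x))\perp\phi(\vartheta(x'))$. For independent standard Gaussian $x,x'$, this happens in each coordinate with probability greater than $1/20$. Thus
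\begin{align}
\label{eq:orth}
\Pr[\langle\phi(\vartheta(x)),\phi(\vartheta(x'))\rangle\ne0]\le e^{-m/20}.
\end{align}

\paragraph{Bounding the Lipschitz constant of $v$.}
Let $Z(\vartheta)$ be the matrix with columns $\phi,\partial_1\phi,\dots,\partial_m\phi$, which are orthonormal. Let $M=\max_\vartheta\|GZ(\vartheta)\|$. Then $G\phi$ is bounded by $M$ and is $M$-Lipschitz. Each column of $Z$ is a translate of the function $\phi$, so $GZ$ is $M\sqrt{m+1}$-Lipschitz.

A grid with $7(m+1)$ points per coordinate covers the torus $(\R/2\pi\mathbb Z)^m$ to within distance $1/(2\sqrt{m+1})$. So $M$ is at most twice the maximum of $\|GZ\|$ on this grid. At each grid point, $GZ$ is an $m'\times(m+1)$ matrix with independent $\N(0,1/m')$ entries. Its norm exceeds $3$ with probability at most $2e^{-m'/2}$~\citep[Corollary 5.35]{vershynin2010}. For large $d$, a union bound gives
\begin{align*}
\Pr[M>6]\le2(7m+7)^me^{-m'/2}\le e^{-d/4}.
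\end{align*}
On the event $\mathcal E=\{M\le6\}$, the map $v$ is bounded by $6$ and is $5$-Lipschitz.

\paragraph{The dynamical system.}
Take $f_0=0$ and $\Sigma_0=I$, with no other noise. Let $x$ denote the first $m$ coordinates of $s_1$, and let $b=\psi((s_1)_{m+1})$. With $\chi$ a map from $A$ onto $\{-1,1\}$, define
\begin{align*}
f_1(s_1,a)=\tfrac18\big(x,\,b\,v(x)\big),\qquad R_2\big(\tfrac18(x,y),a\big)=\frac{\chi(a)}{250}\,\langle\proj y,v(x)\rangle.
\end{align*}
Here $\proj$ is the projection onto the ball of radius $6$ in $\R^{m'}$. All other maps and rewards are zero.

On $\mathcal E$, the Lipschitz constant of $f_1$ is at most $\sqrt{1+5^2+6^2}/8<1$. That of $R_2$ is at most $8\sqrt{30^2+6^2}/250<1$. So Assumption~\ref{as:lip} holds on $\mathcal E$, and the reward received is $\chi(a_2)\,b\,|v(x)|^2/250$. For every $G$, the reward received has absolute value at most $|v(x)|^2/250$.

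\paragraph{Lower bound for Markov policies.}
The training data depend on $G$ only through $v(x^{(1)}),\dots,v(x^{(n)})$, where the $x^{(i)}$ are i.i.d.\ standard Gaussian. Let $(x,b)$ come from a test rollout. Let $\mathcal O$ be the event that $\phi(\vartheta(x))$ is orthogonal to every $\phi(\vartheta(x^{(i)}))$. By \eqref{eq:orth}, $\Pr[\mathcal O^c]\le ne^{-m/20}$.

Condition on the data and on $x$, with $\mathcal O$ holding. Then $v(x)$ is still $\N(0,I/m')$, and it is independent of $b$. The change $(b,v(x))\mapsto(-b,-v(x))$ preserves their joint law and the state $s_2$, and it reverses the sign of the reward for each action. So a Markov policy has conditional expected reward zero. Since $\mathcal O$ is independent of $G$, we get $250\,\E J(\hat\pi)\le ne^{-m/20}$.

On $\mathcal E$, the optimal policy earns $|b|\,|v(x)|^2/250$. By Cauchy--Schwarz and $\E|v(x)|^4\le3$, we have $\E[|v(x)|^2\mathbf 1_{\mathcal E^c}]\le\sqrt3\,e^{-d/8}$. Therefore
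\begin{align*}
250\,\E[(J^*-J(\hat\pi))\mathbf 1_{\mathcal E}]\ge\E|b|-ne^{-m/20}-2\sqrt3\,e^{-d/8}.
\end{align*}
We have $\E|b|>0.63$. If $n\le e^{m/20}/10$ and $d$ is large, the right side exceeds $1/2$. So for some $G$ in $\mathcal E$, the expected loss exceeds $1/500$. This proves (a).

\paragraph{Lower bound for sub-Gaussian noise.}
Let $\zeta_0=\frac18(x,b\,v(x))$, with $(x,b)$ distributed as above, and give the reward at step $1$. On $\mathcal E$, this noise is a centered $1$-Lipschitz function of a standard Gaussian vector. The history now consists of this one state, so the same argument applies to every policy. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:approx}}

\paragraph{Preliminaries.}
Let $z_0,z_1,\dots,z_m$ be independent standard Gaussian vectors of arbitrary finite dimensions, possibly zero. Consider a triangular system
\begin{align*}
X_t=z_t+\Phi_t(z_0,\dots,z_{t-1}),\qquad1\le t\le m,
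\end{align*}
where $\Phi_t$ is $\eta_{it}$-Lipschitz in $z_i$. The block $z_0$ represents noise that we will not try to recover.

Fix $k_1\ge\dots\ge k_m\ge1$. The \emph{weight} of a multi-degree $\nu=(\nu_1,\dots,\nu_m)$ is $w(\nu)=\sum_t\nu_t/k_t$, where $\nu_t$ is the total degree in block $t$. We define two subspaces of $L^2$, both zero when $r<0$:
\begin{itemize}
\item $\G_r$ is spanned by the Hermite polynomials in $(z_1,\dots,z_m)$ of weight at most $r$.
\item $\Pol_r$ is spanned by the monomials in $(X_1,\dots,X_m)$ of weight at most $r$.
\end{itemize}
Let $\Pi_r$ be the orthogonal projection onto $\G_r$. The following lemma is proved in Appendix~\ref{app:key}.

\begin{lemma}
\label{lem:key}
Let $\beta_i=\sum_{t>i}\eta_{it}\sqrt{k_t}$ and $0<\theta\le1$. Suppose that
\begin{align}
\label{eq:cond}
\beta_0\le\frac\theta4,\qquad\beta_i\le\frac{\theta\sqrt{k_i}}{24m^2k_{i+1}^{3/2}}\quad(1\le i<m).
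\end{align}
Then for every $l\in\G_1$, there is $p\in\Pol_1$ with $\|p-l\|\le\theta\|l\|$.
\end{lemma}

By rescaling, take $\sigma=1$, and set $\theta=\kappa^{-1/2}$. As in \eqref{eq:traj}, both $s_t$ and $f_{t-1}(s_{t-1})$ are $\Gamma$-Lipschitz functions of the noise.

\paragraph{The triangular system for (a).}
Let $k_t=\kappa^{8^{m-t}}$. Expand $\zeta_{t-1}$ in an orthonormal eigenbasis of $\Sigma_{t-1}$. Call a direction \emph{strong} if its standard deviation is at least $k_t^{-1/2}$. Let $z_t$ collect the standard Gaussian variables that drive the strong directions of $\zeta_{t-1}$. Let $z_0$ collect those that drive the other directions, at all times.

Let $X_t$ consist of the coordinates of $s_t$ in the strong directions, each divided by the standard deviation of the noise in that direction. Then $X_t$ is a linear function of $s_t$, and it has the required form with
\begin{align*}
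\eta_{it}\le\Gamma\sqrt{k_t}\quad(i\ge1),\qquad\eta_{01}=0,\qquad\eta_{0t}\le\Gamma\sqrt{k_t/k_{t-1}}=\Gamma k_t^{-7/2}\quad(t\ge2).
\end{align*}
Thus $\beta_0\le\Gamma m\kappa^{-3}\le\theta/4$. For $1\le i<m$, we have $\beta_i\le\Gamma mk_{i+1}$ and $\sqrt{k_i}=k_{i+1}^4$. So \eqref{eq:cond} follows from $24\Gamma m^3\sqrt\kappa\le k_{i+1}^{3/2}$, which holds because $k_{i+1}\ge\kappa\ge24\Gamma m^3$.

\paragraph{The triangular system for (b).}
Write $f_t(s)=M_ts+\phi_t(s)$, where $\phi_t$ is $\eta$-Lipschitz. Take $k_t=\kappa$, $z_t=\zeta_{t-1}$, an empty block $z_0$, and
\begin{align*}
X_t=s_t-M_{t-1}s_{t-1}=z_t+\phi_{t-1}(s_{t-1}).
\end{align*}
Then $\beta_0=0$ and $\beta_i\le m\eta\Gamma\sqrt\kappa\le1/(24m^2\kappa^{3/2})$, which is \eqref{eq:cond}.

\paragraph{Bounding the approximation error.}
In both cases, $F=g(s_m)$ is $\Gamma$-Lipschitz in $(z_0,\dots,z_m)$ and $\Gamma/\sqrt\kappa$-Lipschitz in $z_0$. Every Hermite component of $F$ outside $\G_1$ either involves $z_0$ or has total degree greater than $\kappa$. By the identity \eqref{eq:energy} below, each kind has total squared norm at most $\Gamma^2/\kappa$. So $\|F-\Pi_1F\|\le\sqrt2\,\Gamma/\sqrt\kappa$.

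The same identity shows that $l=\Pi_1F-\E F$ has $\|l\|\le\Gamma$. With $p$ from Lemma~\ref{lem:key},
\begin{align*}
\|F-\E F-p\|\le(\sqrt2+1)\Gamma/\sqrt\kappa\le3\Gamma/\sqrt\kappa.
\end{align*}
Finally, $\E F+p$ is a polynomial in $(s_1,\dots,s_m)$ of degree at most $k_1$. \qed

\section{Technical Lemma (Triangular Gaussian Systems)}
\label{app:key}

We prove Lemma~\ref{lem:key}.

\paragraph{Preliminaries.}
Every $F\in L^2$ is an orthogonal sum of components $F_{\nu_0,\nu}$ that have Hermite degree exactly $\nu_i$ in $z_i$ for $0\le i\le m$. We call $\nu=(\nu_1,\dots,\nu_m)$ the multi-degree of the component. Let $D_i$ be the gradient in $z_i$. It lowers $\nu_i$ by one and leaves the other degrees unchanged. For $F$ in the Gaussian Sobolev space,
\begin{align}
\label{eq:energy}
\|D_iF\|^2=\sum_{\nu_0,\nu}\nu_i\,\|F_{\nu_0,\nu}\|^2.
\end{align}
Polynomials of Lipschitz functions belong to this space and obey the chain rule almost everywhere. For $i\ge1$, write $r_i=r-1/k_i$, so that
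\begin{align}
\label{eq:commute}
\Pi_{r_i}D_i=D_i\Pi_r.
\end{align}
We apply operators to vector-valued functions coordinate by coordinate, which does not increase their norms.

\paragraph{Matching the low-degree part.}
Write $\nu'\prec\nu$ if $\nu_t'<\nu_t$ at the largest index $t$ where they differ. Consider a monomial $X^\alpha$ of multi-degree $\nu$. We claim that
\begin{align}
\label{eq:tri}
X^\alpha=H_\alpha(z_1,\dots,z_m)+(\text{components of multi-degree}\prec\nu),
\end{align}
where $H_\alpha$ is the monic Hermite polynomial.

To see this, expand each factor $X_t=z_t+\Phi_t$. The term with no $\Phi$ is $z^\alpha$, which has the claimed form. In any other term, let $t$ be the last block in which a coordinate of $\Phi_t$ is chosen. That term is a function of $(z_0,\dots,z_{t-1})$ times a monomial of degree less than $\nu_t$ in $z_t$ and of degree $\nu_{t'}$ in each later block $z_{t'}$. All its components have multi-degree $\prec\nu$. This proves \eqref{eq:tri}.

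By \eqref{eq:tri}, the map $\Pi_r:\Pol_r\to\G_r$ is triangular with unit diagonal. Let $V_r:\G_r\to\Pol_r$ be its inverse, and set
\begin{align*}
\Theta_rl=V_rl-l\in\G_r^\perp.
\end{align*}
It suffices to prove $\|\Theta_1\|\le\theta$. The inverse is also triangular with unit diagonal. So if $l$ has a single multi-degree $\nu$, then all components of $\Theta_rl$ have multi-degree $\prec\nu$.

\paragraph{Splitting the error.}
For such an $l$, let $\Theta_r^0l$ be the sum of the components of $\Theta_rl$ that involve $z_0$. For $j\ge1$, let $\Theta_r^{t,j}l$ be the sum of the remaining components whose degrees in blocks $t,\dots,m$ are
\begin{align*}
(\nu_t-j,\nu_{t+1},\dots,\nu_m).
\end{align*}
Extend these operators linearly to $\G_r$. For $r\le1$, only $j\le\nu_t\le k_t$ can occur. Also $\Theta_r^{1,j}=0$, since lowering only $\nu_1$ gives a component in $\G_r$. Hence
\begin{align}
\label{eq:split}
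\Theta_r=\Theta_r^0+\sum_{t=2}^m\ \sum_{1\le j\le k_t}\Theta_r^{t,j}.
\end{align}
We claim that for all $r\le1$,
\begin{align}
\label{eq:ind}
\|\Theta_r^0\|\le\frac\theta2,\qquad\|\Theta_r^{t,j}\|\le\frac{\gamma_t}j,\qquad\text{where }\gamma_t=\frac\theta{4m\sqrt{k_t}}.
\end{align}
Since $\sum_{j\le k_t}1/j\le2\sqrt{k_t}$, \eqref{eq:split} and \eqref{eq:ind} imply $\|\Theta_r\|\le\theta\le1$. They also imply
\begin{align}
\label{eq:norms}
\|V_r\|\le\sqrt2,\qquad\|I-V_r\Pi_r\|=\|(I-\Pi_r)-\Theta_r\Pi_r\|\le\sqrt2.
\end{align}
We prove \eqref{eq:ind} by induction on $\lfloor rk_1\rfloor$. It is trivial for $r<0$. Now fix $0\le r\le1$. Since $r_i\le r-1/k_1$, we may assume \eqref{eq:ind} and \eqref{eq:norms} at every $r_i$.

\paragraph{Bounding the derivatives.}
Let $l\in\G_r$ with $\|l\|=1$, and write $p=V_rl=P(X)$. For $i\ge1$, let $p_i=(\nabla_{X_i}P)(X)$, whose coordinates lie in $\Pol_{r_i}$. By the chain rule,
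\begin{align*}
D_0p=e_0,\qquad D_ip=p_i+e_i\quad(i\ge1),\qquad\text{where }e_i=\sum_{t>i}(D_i\Phi_t)^\top p_t.
\end{align*}
We have $p_i=V_{r_i}\Pi_{r_i}p_i$ and $\Pi_rp=l$. So \eqref{eq:commute} gives
\begin{align}
\label{eq:pi}
p_i=V_{r_i}(D_il-\Pi_{r_i}e_i).
\end{align}
We claim that
\begin{align}
\label{eq:bern}
\|e_i\|\le2\beta_i\quad(i\ge0),\qquad\|p_i\|\le2\sqrt{k_i}\quad(i\ge1).
\end{align}
We argue downward from $i=m$, where $e_m=0$ and $\beta_m=0$. The bounds on $p_t$ for $t>i$ give $\|e_i\|\le\sum_{t>i}\eta_{it}\|p_t\|\le2\beta_i$. For $i\ge1$, we have $\|D_il\|\le\sqrt{k_i}$ by \eqref{eq:energy}, and $\beta_i\le\sqrt{k_i}/24$ by \eqref{eq:cond}. So \eqref{eq:pi} and \eqref{eq:norms} give $\|p_i\|\le\sqrt2(\sqrt{k_i}+2\beta_i)\le2\sqrt{k_i}$. This proves \eqref{eq:bern}.

By \eqref{eq:energy}, $\|\Theta_r^0l\|\le\|D_0p\|\le2\beta_0\le\theta/2$. This is the first half of \eqref{eq:ind}. For the second half, substitute \eqref{eq:pi} into $D_i\Theta_rl=p_i+e_i-D_il$. For $i\ge1$, we obtain
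\begin{align}
\label{eq:rec}
D_i\Theta_rl=\Theta_{r_i}D_il+(I-V_{r_i}\Pi_{r_i})e_i.
\end{align}
By \eqref{eq:norms} and \eqref{eq:bern}, the last term has norm at most $3\beta_i$.

\paragraph{Bounding $\Theta_r^{t,j}$.}
Fix $t\ge2$ and $j\ge1$. The operator $\Theta_r^{t,j}$ sends inputs with different degrees $(\nu_t,\dots,\nu_m)$ to orthogonal outputs. So we may assume that all components of $l$ share these degrees, with $\nu_t\ge j$. Let $q=\Theta_r^{t,j}l$.

Let $\Lambda$ be the orthogonal projection onto the components that do not involve $z_0$ and have degrees $(\nu_t-j,\nu_{t+1},\dots,\nu_m)$ in blocks $t,\dots,m$. Then $q=\Lambda\Theta_rl$. For $1\le i<t$, $\Lambda$ commutes with $D_i$, and $D_il$ has the same degrees as $l$ in blocks $t,\dots,m$. Thus $\Lambda\Theta_{r_i}D_il=\Theta_{r_i}^{t,j}D_il$. Applying $\Lambda$ to \eqref{eq:rec} and using the induction hypothesis,
\begin{align}
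\label{eq:Dq}
\|D_iq\|\le\frac{\gamma_t}j\|D_il\|+3\beta_i\qquad(1\le i<t).
\end{align}

Let $u=r-\sum_{t'\ge t}\nu_{t'}/k_{t'}\ge0$. Each component of $l$ has weight at most $u$ in blocks $1,\dots,t-1$. Each component of $q$ has total weight greater than $r$, because $q\perp\G_r$ and $q$ does not involve $z_0$. Having lost weight $j/k_t$ in block $t$, it must have weight greater than $u+j/k_t$ in blocks $1,\dots,t-1$. By \eqref{eq:energy},
\begin{align*}
\sum_{i=1}^{t-1}\frac{\|D_il\|^2}{k_i}\le u,\qquad\sum_{i=1}^{t-1}\frac{\|D_iq\|^2}{k_i}\ge\left(u+\frac j{k_t}\right)\|q\|^2.
\end{align*}
This gap absorbs the error term in \eqref{eq:Dq}. By \eqref{eq:cond} and $k_{i+1}\ge k_t$,
\begin{align*}
3\left(\sum_{i=1}^{t-1}\frac{\beta_i^2}{k_i}\right)^{1/2}\le\frac{\theta\sqrt m}{8m^2k_t^{3/2}}\le\frac{\gamma_t}{2k_t}.
\end{align*}
Combining the last three displays by Minkowski's inequality gives
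\begin{align*}
\sqrt{u+\frac j{k_t}}\;\|q\|\le\frac{\gamma_t}j\left(\sqrt u+\frac j{2k_t}\right)\le\frac{\gamma_t}j\sqrt{u+\frac j{k_t}}.
\end{align*}
The last step uses that $u+j/k_t\le r\le1$ and that the square root has derivative at least $1/2$ on $(0,1]$. Hence $\|q\|\le\gamma_t/j$. This completes the induction, and the lemma follows with $p=V_1l$. \qed

\end{document}
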